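\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Spectral independence, two-site correlations,\\ and sharp bounds on the spectral gap of the Glauber dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Glauber dynamics for any $(C,\eta)$-spectrally independent distribution on $[q]^n$ has spectral gap $\Omega_{C,\eta}(d^{-C}/n)$. Here $d$ is an \emph{effective degree}, computed from the correlations between two sites when all other sites are pinned. We assume no lower bound on the marginals, no bound on $q$, and nothing about the form of the interactions. For a spin system on a graph of maximum degree $\Delta$, the effective degree is at most $1+\Delta$, and in many models it stays bounded as $\Delta$ grows. The exponent $C$ is optimal for every positive integer $C$. In addition:
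\begin{itemize}
\item For integer $C\ge1$ and $\eta\ge1/2$, the worst-case spectral gap of a $(C,\eta)$-spectrally independent spin system of maximum degree $\Delta\ge C$ is $\Theta_C\big(((1-\eta)/\Delta)^{C}/n\big)$. The bound of Jain, Pham, and Vuong has $\Delta^{-10C}$ in place of $\Delta^{-C}$.
\item Spectral independence is equivalent to an optimal spectral gap under all pinnings whenever the two-site correlation matrix, or the Dobrushin matrix, has bounded spectral radius. Criteria based on these matrices alone require the radius to be less than $1$.
\end{itemize}
\end{abstract}

\section{Introduction}
Let $V$ be a set of $n$ sites and let $\mu$ be a probability distribution on $[q]^V$. The main examples are the Gibbs distributions of \emph{$q$-spin systems} on a graph $G=(V,E)$,
\[
\mu(\sigma)\propto\prod_{\{u,v\}\in E}A(\sigma_u,\sigma_v)\prod_{v\in V}h(\sigma_v),
\]
where $A$ is a symmetric nonnegative matrix and $h$ is a positive vector. We will return to the following models, the last of which need not have an underlying graph.
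\begin{itemize}
\item Proper colorings: $\mu$ is uniform on the proper $q$-colorings of $G$.
\item The hardcore model: an independent set $I$ of $G$ has probability proportional to $\lambda^{|I|}$.
\item Many-body interactions: $\mu(\sigma)\propto e^{F(\sigma)}$ for some function $F\colon[q]^V\to\mathbb R$.
\end{itemize}

A step of the \emph{Glauber dynamics} picks a uniformly random site and resamples its spin from $\mu$ conditioned on all other spins. Its transition matrix is reversible and positive semidefinite, and its \emph{spectral gap} is one minus its second largest eigenvalue. If the gap is $\gamma$, then $\gamma^{-1}\log(M/\varepsilon)$ steps bring a starting distribution of density at most $M$ within total variation distance $\varepsilon$ of $\mu$. A gap of order $1/n$ is optimal.

Anari, Liu, and Oveis Gharan \cite{ALO} introduced \emph{spectral independence} (Definition~\ref{def:si}) and combined it with the local-to-global theorem of Alev and Lau \cite{AL}. Their result, extended to $q>2$ in \cite{CGSV,FGYZ}, gives a gap of $\Omega_{C,\eta}(n^{-1-C})$ for every $(C,\eta)$-spectrally independent distribution. Chen, Liu, and Vigoda \cite{CLV} obtained the optimal order in $n$, for entropy as well as variance, for spin systems with bounded degree and marginals bounded below. Jain, Pham, and Vuong \cite[Theorem~1.1]{JPV} removed the assumption on the marginals for the spectral gap. For a spin system of maximum degree $\Delta$ with $n\ge50\lceil2C\rceil\Delta$, they showed that the gap is at least a universal constant times
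\begin{equation}\label{eq:jpv}
\frac{(1-\eta)^{1+2C}}{(25\Delta\lceil2C\rceil)^{5\lceil2C\rceil}}\cdot\frac1n .
\end{equation}

Later work removed the dependence on $\Delta$ under further hypotheses.
\begin{itemize}
\item For $q=2$, Chen, Feng, Yin, and Zhang \cite{CFYZ} assume spectral independence under a whole range of external fields; see also \cite{CE}.
\item Chen and Feng \cite{CF} assume coupling independence, which is stronger than spectral independence, together with fast relaxation of subsystems of small degree.
\item Guo and Pan \cite{GP} prove degree-free block factorization of entropy for spectrally independent, totally connected systems with pairwise interactions and marginals bounded below. They also show that this fails for general many-body interactions.
\item A separate line of work uses only the matrix $R$ of two-site correlations defined below. If the dynamics is irreducible and $\|R\|<1$, the gap is at least $(1-\|R\|)/n$; see \cite{LO}, and \cite[Theorem~1]{LL} with the references there. This gives nothing once $\|R\|\ge1$.
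\end{itemize}
This leaves two questions about \eqref{eq:jpv}. Which feature of $\mu$ causes the loss in $\Delta$? And how large is that loss in the worst case?

\subsection{Our results}
The \emph{maximal correlation} of random variables $X,Y$ is the least $\rho\ge0$ such that $|\Cov(g(X),g'(Y))|\le\rho\sqrt{\Var g(X)\Var g'(Y)}$ for all functions $g,g'$.

\begin{definition}[Effective degree]
For $u\ne v$, let $R_{uv}\in[0,1]$ be the largest maximal correlation of $\sigma_u$ and $\sigma_v$ conditioned on a feasible configuration of $V\setminus\{u,v\}$, and let $R_{vv}=0$. Write $\|R\|_\infty$ for the largest row sum of $R$ and $\|R\|$ for its Euclidean operator norm. The \emph{effective degree} of $\mu$ is
\[
d(\mu)=1+\min\{\|R\|_\infty,\ \|R\|^2\}.
\]
\end{definition}

For a spin system, $R_{uv}=0$ unless $\{u,v\}$ is an edge, so $d(\mu)\le1+\Delta$. Our main theorem replaces the maximum degree in \eqref{eq:jpv} by the effective degree, lowers its exponent to $C$, and applies to all distributions.

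\begin{theorem}\label{thm:main}
Let $C\ge0$ and $\eta\in[0,1)$. For every $(C,\eta)$-spectrally independent distribution $\mu$ on $[q]^V$, the Glauber dynamics has spectral gap at least
\[
\frac{1}{K(C,\eta)\,d(\mu)^{C}}\cdot\frac1n,
\qquad\text{where } K(C,\eta)=\Big(\frac{2}{1-\eta}\Big)^{O((1+C)^2)} .
\]
\end{theorem}

\begin{remark}
Hard constraints, arbitrarily small marginals, and interactions of unbounded arity are all allowed. The systems treated in \cite{GP} have bounded effective degree, so Theorem~\ref{thm:main} contains the spectral gap consequence of that work (see the end of Section~\ref{sec:apps}). It does not recover the entropy inequalities proved there or in \cite{CLV}.
\end{remark}

If only the maximum degree is known, a much shorter argument gives better constants. The next bound improves on \eqref{eq:jpv} in each of $\Delta$, $C$, and $\eta$. Its proof is that of \cite{CLV,JPV} with tighter estimates.

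\begin{theorem}\label{thm:degree}
Let $\mu$ be the Gibbs distribution of a spin system on a graph of maximum degree $\Delta\ge1$. If $\mu$ is $(C,\eta)$-spectrally independent, then the Glauber dynamics has spectral gap at least
\[
\frac{(1-\eta)^{\lceil C\rceil}}{2\,(4e\Delta)^{C}}\cdot\frac1n .
\]
\end{theorem}

A single family of examples shows that both theorems are sharp.

\begin{theorem}\label{thm:lower}
Let $1\le C\le\Delta<n$ be integers and let $p\in(0,1)$. There is a $(2C+3)$-spin system on an $n$-vertex graph of maximum degree $\Delta$ whose Gibbs distribution is $(C,\max\{p,1/2\})$-spectrally independent, has effective degree at most $1+3p\Delta$, and whose Glauber dynamics has spectral gap at most
\[
(C+1)\Big(\frac{eC(1-p)}{p\Delta}\Big)^{C}\cdot\frac1n .
\]
\end{theorem}

\begin{remark}
Taking $p=\eta\ge1/2$ shows that Theorem~\ref{thm:degree} is tight in $\Delta$ and $\eta$ simultaneously, up to a factor depending only on the integer $C$. Taking $p\le1/2$ shows that the exponent of $d(\mu)$ in Theorem~\ref{thm:main} cannot be lowered, even if every entry of $R$ is tiny.
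\end{remark}

We turn to applications. The \emph{Dobrushin matrix} $\Gamma$ has zero diagonal, and $\Gamma_{uv}$ is the largest total variation distance between the conditional laws of $\sigma_u$ under two feasible configurations of $V\setminus\{u\}$ that differ only at $v$. Dobrushin-type conditions ask for a norm of $\Gamma$ to be below $1$. Under spectral independence, any constant bound suffices.

\begin{theorem}\label{thm:equiv}
Suppose that $\|R\|\le L$. This holds, in particular, if $\Gamma$ has spectral radius at most $L$. If $\mu$ is $(C,\eta)$-spectrally independent, then with $t=K(C,\eta)(1+L^2)^C$, the Glauber dynamics under every pinning with $k$ free sites has spectral gap at least $1/(tk)$. Conversely, if the latter holds for some $t\ge1$, then $\mu$ is $(t-1,\,1-1/(2t^2))$-spectrally independent.
\end{theorem}

\begin{remark}
The converse is essentially due to Anari, Jain, Koehler, Pham, and Vuong \cite{AJKPV}. The new part is the forward implication.
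\end{remark}

In our three examples, the parameter $\eta$ can be eliminated. For $F\colon[q]^V\to\mathbb R$, let $J_{vv}=0$, and for $u\ne v$ let
\[
J_{uv}=\max_{\sigma,i,j}\big|F(\sigma)-F(\sigma^{u\to i})-F(\sigma^{v\to j})+F(\sigma^{u\to i,\,v\to j})\big|,
\]
where $\sigma^{u\to i}$ is $\sigma$ with the spin at $u$ set to $i$.

\begin{theorem}\label{thm:models}
Let $C\ge1$, and suppose that every conditional influence matrix of $\mu$ has largest eigenvalue at most $C$. Then the spectral gap of the Glauber dynamics is
\begin{enumerate}
\item[(i)] $\Omega_{C,L}(1/n)$, if $\mu\propto e^F$ and $\|J\|\le L$;
\item[(ii)] $\Omega_C((1-\Delta/q)^C/n)$, for proper colorings of a graph of maximum degree $\Delta$ with $q\ge\Delta+4C$;
\item[(iii)] $\Omega_C((1+\lambda\Delta)^{-C}/n)$, for the hardcore model on a graph of maximum degree $\Delta$ with $\lambda\le1$.
\end{enumerate}
\end{theorem}

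\begin{remark}
Part (i) is uniform in $q$ and in the external fields, which do not affect $J$. For colorings with $q\ge(1+\delta)\Delta$ and $\Delta\ge\Delta_0(\delta)$, optimal mixing is now known unconditionally \cite{BCF}; part (ii) also covers $q=(1+o(1))\Delta$, given spectral independence. Part (iii) needs spectral independence only at the fugacity $\lambda$ itself, in contrast to \cite{CFYZ}.
\end{remark}

\subsection{Concluding remarks and future directions}
Our results determine the optimal exponent of the degree when $C$ is an integer. For other $C$, they only place it between $\lfloor C\rfloor$ and $C$. In terms of $\|R\|$ alone, and for integer $C$, the optimal exponent lies between $C$ and $2C$. It would be interesting to close these gaps, and to decide whether $(1+C)^2$ can be replaced by $1+C$ in $K(C,\eta)$. Our arguments take place in $L^2(\mu)$, so they bound the mixing time from a worst-case start only up to the usual factor $\log(1/\min_\sigma\mu(\sigma))$, the minimum being over the support.

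\section{Preliminaries}
\subsection{Conditional variances}
Let $\Omega$ be the support of $\mu$. For functions on $\Omega$, inner products and norms are those of $L^2(\mu)$. A \emph{pinning} with free set $U$ is a configuration $\tau$ on $V\setminus U$ of positive probability, and $\mu^\tau$ is the conditional distribution on $[q]^U$. Spectral gap bounds for a point mass are understood to hold trivially.

For $S\subseteq V$, define the orthogonal projections $P_Sf=\E[f\mid\sigma_{V\setminus S}]$ and $Q_S=I-P_S$. We write $v$ for $\{v\}$ in subscripts, and set
\[
\Var_S(f)=\|Q_Sf\|^2,\qquad H_S=\sum_{v\in S}Q_v,\qquad \cE_S(f)=\langle f,H_Sf\rangle=\sum_{v\in S}\Var_v(f).
\]
Thus $\Var_S(f)$ is the average of the variance of $f$ under $\mu^\tau$, over pinnings with free set $S$. We drop the subscript when $S=V$. The Glauber dynamics has transition matrix $I-H_V/n$, so its spectral gap is the minimum of $\cE(f)/(n\Var(f))$ over nonconstant $f$.

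\begin{definition}
Let $T(S)$ be the least $t\ge1$ such that $\Var_S(f)\le t\,\cE_S(f)$ for all $f$, with $T(S)=\infty$ if there is none.
\end{definition}

The spectral gap is at least $1/(nT(V))$. The following facts come from $P_{S'}P_S=P_{S'}$, from conditioning, and from diagonalizing $H_S$, respectively.

\begin{fact}\label{fact:basic}
\begin{enumerate}
\item[(a)] If $S\subseteq S'$, then $\Var_{S'}(f)=\Var_S(f)+\Var_{S'}(P_Sf)$.
\item[(b)] $T(S)$ is the maximum of the corresponding constant of $\mu^\tau$ over pinnings $\tau$ with free set $S$.
\item[(c)] Suppose $T(S)<\infty$ and $t\ge1$. Then $P_S$ is the projection onto $\ker H_S$. Moreover, $T(S)\le t$ if and only if all nonzero eigenvalues of $H_S$ are at least $1/t$, if and only if $\|H_Sf\|^2\ge\cE_S(f)/t$ for all $f$.
\end{enumerate}
\end{fact}

A \emph{$\theta$-random set} contains each site independently with probability $\theta$. We write $R_{X,Y}$ for the submatrix of $R$ with rows $X$ and columns $Y$. For a set $\cP$ of unordered pairs of sites, $R^{\cP}$ is obtained from $R$ by setting the entries outside $\cP$ to zero. The operator norm of a nonnegative matrix is monotone in its entries, and is at most the largest row sum if the matrix is symmetric.

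\begin{fact}[{\cite[Lemma~2.1]{BCKL}}]\label{fact:count}
In a graph of maximum degree at most $\Delta$, each vertex lies in at most $(e\Delta)^{k-1}$ connected vertex sets of size $k$.
\end{fact}

\subsection{Spectral independence}
Let $\tau$ be a pinning with free set $U$. The \emph{influence matrix} $\Psi^\tau$ is indexed by the pairs $(u,i)$ with $u\in U$ and $\mu^\tau(\sigma_u=i)>0$. Its entries are
\[
\Psi^\tau((u,i),(v,j))=\mu^\tau(\sigma_v=j\mid\sigma_u=i)-\mu^\tau(\sigma_v=j)
\]
for $u\ne v$, and zero for $u=v$.

\begin{definition}[\cite{ALO,CGSV,FGYZ}, in the form used in \cite{JPV}]\label{def:si}
For $C\ge0$ and $\eta\in[0,1)$, the distribution $\mu$ is \emph{$(C,\eta)$-spectrally independent} if $\lambda_{\max}(\Psi^\tau)\le\min\{C,\eta(k-1)\}$ for every pinning $\tau$ with $k\ge2$ free sites.
\end{definition}

This property passes to every $\mu^\tau$. The matrix $\Psi^\tau$ acts on tuples $g=(g_v(\sigma_v))_{v\in U}$ of one-site functions. It is self-adjoint for the inner product $\sum_v\E_{\mu^\tau}[g_vg'_v]$, has quadratic form $\sum_{u\ne v}\Cov_{\mu^\tau}(g_u,g_v)$, and annihilates tuples of constants. Hence, for $x\ge0$, we have $\lambda_{\max}(\Psi^\tau)\le x$ if and only if
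\begin{equation}\label{eq:si}
\Var_{\mu^\tau}\Big(\sum_{v\in U}g_v\Big)\le(1+x)\sum_{v\in U}\Var_{\mu^\tau}(g_v)\qquad\text{for all }g.
\end{equation}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:degree} use spectral independence only through the following form of the local-to-global theorem \cite{AL,ALO,CLV}. We prove it in Appendix~\ref{app}, since the exact exponents matter.

\begin{lemma}\label{lem:ltg}
Let $\mu$ be $(C,\eta)$-spectrally independent.
\begin{enumerate}
\item[(a)] For every nonempty $U\subseteq V$, we have $T(U)\le2^{|U|-1}(1-\eta)^{-\lceil C\rceil}$.
\item[(b)] If $S$ is $\theta$-random with $0<\theta\le1$, then $\theta^{1+C}\Var(f)\le\E[\Var_S(f)]$ for all $f$.
\end{enumerate}
\end{lemma}

\subsection{Two-site correlations}
The matrix $R$ enters through the next inequality, which underlies the Bochner method (see \cite{LL}). It is also proved in Appendix~\ref{app}.

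\begin{lemma}\label{lem:angle}
For all $u\ne v$ and all $f$, we have $\langle Q_uf,Q_vf\rangle\ge-R_{uv}\|Q_uf\|\,\|Q_vf\|$.
\end{lemma}

\section{Spectral gap of the Glauber dynamics via pruned random blocks}
By Lemma~\ref{lem:ltg}(b), it is enough to show that $\E[\Var_S(f)]=O(\theta)\,\cE(f)$ for a $\theta$-random set $S$ with $\theta\approx1/d(\mu)$. In \cite{CLV,JPV}, where $\theta\approx1/\Delta$, this holds because $S$ breaks into small independent components. At our density, all the sites of $S$ may interact. Moreover, when $n$ is large, $S$ typically contains regions where the interactions are as strong as in the original system.

We delete these regions from $S$, in such a way that the remaining set $S^\circ$ reveals almost nothing about where the deletions took place. The variance on $S^\circ$ is controlled by Lemma~\ref{lem:angle}. The rest of the variance is controlled by the part of $\cE(P_{S^\circ}f)$ carried by the deleted sites. This part is small on average, because $P_{S^\circ}f$ depends on $S$ only through $S^\circ$. One application of this idea gives a bound polynomial in $\|R\|$. Feeding that bound into a multiscale version gives the exponent $C$.

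\subsection{Two consequences of the two-site inequality}
The first lemma is a block form of the Bochner argument; compare \cite{CL,LL}.

\begin{lemma}\label{lem:blocks}
Let $T(S)<\infty$, and let $S$ be partitioned into sets $U_i$ with $T(U_i)\le t$. Let $\cP$ be the set of pairs of sites of $S$ lying in different parts. If $\|R^{\cP}\|\le1/(2t)$, then $T(S)\le2t$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:basic}(c) and Lemma~\ref{lem:angle},
\[
\|H_Sf\|^2=\sum_i\|H_{U_i}f\|^2+2\sum_{\{u,v\}\in\cP}\langle Q_uf,Q_vf\rangle\ge\Big(\frac1t-\|R^{\cP}\|\Big)\cE_S(f)\ge\frac{\cE_S(f)}{2t}.
\]
Apply Fact~\ref{fact:basic}(c) again.
\end{proof}

The second lemma bounds the effect of averaging over $S$ on the Dirichlet form. It plays the role of the sweeping-out inequalities in the theory of lattice spin systems (cf.~\cite{SZ}).

\begin{lemma}\label{lem:sweep}
If $T(S)<\infty$, then $\cE(P_Sf)\le2\cE(f)+2T(S)^2\|R_{V,S}\|^2\,\cE_S(f)$ for all $f$.
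\end{lemma}
\begin{proof}
Let $f_s=e^{-sH_S}f$ and $a_v(s)=\|Q_vf_s\|$. By Fact~\ref{fact:basic}(c), $f_s\to P_Sf$ as $s\to\infty$, and
\[
\sum_{u\in S}a_u(s)^2=\cE_S(f_s)\le e^{-2s/T(S)}\cE_S(f).
\]
For $v\notin S$, Lemma~\ref{lem:angle} gives
\[
\frac{d}{ds}a_v(s)^2=-2\sum_{u\in S}\langle Q_vf_s,Q_uf_s\rangle\le2a_v(s)\sum_{u\in S}R_{vu}a_u(s).
\]
Integrating the derivative of $\sqrt{a_v(s)^2+\varepsilon}$ and letting $\varepsilon\downarrow0$, we obtain
\[
\|Q_vP_Sf\|\le\|Q_vf\|+\int_0^\infty\sum_{u\in S}R_{vu}a_u(s)\,ds .
\]
This also holds for $v\in S$, where the left side vanishes. Taking the Euclidean norm over $v\in V$ and using Minkowski's inequality,
\[
\cE(P_Sf)^{1/2}\le\cE(f)^{1/2}+\|R_{V,S}\|\,\cE_S(f)^{1/2}\int_0^\infty e^{-s/T(S)}\,ds .
\]
Squaring gives the claim.
\end{proof}

\subsection{Pruning a random set}
Throughout this subsection, $0<\theta\le1/2$.

\begin{definition}
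Let $\cW=(W_1,\dots,W_N)$ be a list of nonempty subsets of $V$, called \emph{witnesses}. To \emph{prune} a set $S$ by $\cW$, let $S^0=S$, and for $i=1,\dots,N$ let $S^i=S^{i-1}\setminus W_i$ if $W_i\subseteq S^{i-1}$, and $S^i=S^{i-1}$ otherwise. The result is $S^\circ=S^N$. The \emph{load} of $\cW$ at a site $v$ is $\sum_{i:\,v\in W_i}(2\theta)^{|W_i|}$.
\end{definition}

The set $S^\circ$ contains no witness. The next lemma is a Peierls-type estimate. Its point is that it holds conditionally on every value of $S^\circ$.

\begin{lemma}\label{lem:prune}
Let $S$ be $\theta$-random. For every site $v$ and every possible value $U$ of $S^\circ$, the probability $\PP[v\in S\setminus S^\circ\mid S^\circ=U]$ is at most the load of $\cW$ at $v$.
\end{lemma}
\begin{proof}
Fix $i$. Let $X$ be a set with $X^\circ=U$ from which $W_i$ is deleted at step $i$, and let $Y=X\setminus W_i$. We claim that $Y^\circ=U$.

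We first show by induction that $Y^j=X^j\setminus W_i$ for $j<i$. If $W_j\not\subseteq X^{j-1}$, then $W_j\not\subseteq Y^{j-1}$, and neither set changes. If $W_j\subseteq X^{j-1}$, then $W_j$ is disjoint from $X^j\supseteq X^{i-1}\supseteq W_i$. In that case $W_j\subseteq Y^{j-1}$, and $W_j$ is deleted from both sets. At step $i$, nothing is deleted from $Y^{i-1}$, so $Y^i=X^{i-1}\setminus W_i=X^i$. From then on the two runs agree, which proves the claim.

The map $X\mapsto X\setminus W_i$ is injective on such sets $X$, and $\PP[S=X]=(\theta/(1-\theta))^{|W_i|}\,\PP[S=Y]$. Therefore
\[
\PP[W_i\text{ is deleted at step }i,\ S^\circ=U]\le(2\theta)^{|W_i|}\,\PP[S^\circ=U].
\]
Sum over all $i$ with $v\in W_i$.
\end{proof}

\begin{proposition}\label{prop:step}
Let $S$ be $\theta$-random, and let $S^\circ$ be its pruning by a list with load at most $\ell$ at every site. Let $S'$ be a set determined by $S$ with $S^\circ\subseteq S'\subseteq S$. Suppose that $T(S^\circ)\le t$, $T(S')\le t'$, and $\|R_{V,S^\circ}\|\le r$ for every outcome of $S$. Then, for all $f$,
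\[
\E\big[\Var_{S'}(f)-\Var_{S^\circ}(f)\big]\le2\ell\,t'\,(1+\theta t^2r^2)\,\cE(f).
\]
\end{proposition}
\begin{proof}
Since $Q_vP_{S^\circ}=0$ for $v\in S^\circ$, Fact~\ref{fact:basic}(a) gives
\[
\Var_{S'}(f)-\Var_{S^\circ}(f)=\Var_{S'}(P_{S^\circ}f)\le t'\sum_{v\in V}\mathbf 1[v\in S\setminus S^\circ]\,\Var_v(P_{S^\circ}f).
\]
By Lemma~\ref{lem:prune}, the conditional expectation of the right side given $S^\circ$ is at most $\ell t'\cE(P_{S^\circ}f)$. By Lemma~\ref{lem:sweep}, this is at most $2\ell t'(\cE(f)+t^2r^2\cE_{S^\circ}(f))$. Finally, $\E[\cE_{S^\circ}(f)]\le\E[\cE_S(f)]=\theta\cE(f)$.
\end{proof}

\subsection{Choosing the witnesses}
We need witnesses for the event that a weighted sum over $S$ is large. Covers of this kind are familiar from Talagrand's work on small sets \cite{Tal}. Here we need the cover to be light at each individual site.

\begin{lemma}\label{lem:witness}
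Let $\beta>0$, and let $b_u\in[0,\beta]$ for $u\in V$ satisfy $\sum_ub_u\le M$. Let $\delta\in(0,1/2]$ and let $j\ge1$ be an integer. There is a list of nonempty subsets of $\{u:b_u>0\}$ such that
\begin{enumerate}
\item[(a)] every set $U$ containing no member of the list satisfies $\sum_{u\in U}b_u\le4e\theta M/\delta+6\beta j$;
\item[(b)] the load at each site $u$ is at most $4\theta\delta^jb_u/\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\ge0$, let $I_i=\{u:2^{-i-1}\beta<b_u\le2^{-i}\beta\}$ and $k_i=\lceil2e\theta|I_i|/\delta\rceil+j+i$. List all $(k_i+1)$-element subsets of $I_i$, for all $i$. If $U$ contains none of them, then $|U\cap I_i|\le k_i$ for every $i$. Since $\sum_i2^{-i}\beta|I_i|\le2M$,
\[
\sum_{u\in U}b_u\le\sum_{i\ge0}2^{-i}\beta k_i\le\frac{4e\theta M}{\delta}+\beta\sum_{i\ge0}2^{-i}(1+j+i)=\frac{4e\theta M}{\delta}+\beta(2j+4),
\]
which gives (a). The load at $u\in I_i$ is
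\[
\binom{|I_i|-1}{k_i}(2\theta)^{k_i+1}\le2\theta\Big(\frac{2e\theta|I_i|}{k_i}\Big)^{k_i}\le2\theta\delta^{k_i}\le2\theta\delta^j2^{-i}\le\frac{4\theta\delta^jb_u}{\beta}.\qedhere
\]
\end{proof}

The row sums of $R$ can be much larger than $\|R\|$. The next lemma lets us work with row sums nonetheless.

\begin{lemma}\label{lem:balance}
Let $r>\|R\|$ and $\varepsilon>0$. There is a symmetric matrix $B\in[0,1]^{V\times V}$, with zero diagonal and row sums at most $r^2/\varepsilon$, such that for every set of pairs $\cP$,
\[
\|R^{\cP}\|\le\varepsilon+\max_{v}\sum_{u:\,\{u,v\}\in\cP}B_{vu}.
\]
\end{lemma}
\begin{proof}
The vector $w=\sum_{k\ge0}(R/r)^k\mathbf 1$ is positive and satisfies $Rw\le rw$ entrywise. Put
\[
B_{uv}=\min\Big\{1,\ \frac r\varepsilon R_{uv}\frac{w_u}{w_v},\ \frac r\varepsilon R_{uv}\frac{w_v}{w_u}\Big\}.
\]
Row $v$ has sum at most $(r/\varepsilon)(Rw)_v/w_v\le r^2/\varepsilon$. We claim that, for all $y\in\mathbb R^V$ and $u\ne v$,
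\[
2R_{uv}|y_uy_v|\le\Big(B_{uv}+\frac\varepsilon rR_{uv}\frac{w_v}{w_u}\Big)y_u^2+\Big(B_{uv}+\frac\varepsilon rR_{uv}\frac{w_u}{w_v}\Big)y_v^2 .
\]
By the AM--GM inequality, it suffices that the product of the two coefficients be at least $R_{uv}^2$. This is clear if $B_{uv}=1$. Otherwise, assuming $w_u\le w_v$, we have $B_{uv}\cdot\frac\varepsilon rR_{uv}\frac{w_v}{w_u}=R_{uv}^2$. Summing the claim over $\{u,v\}\in\cP$ and using $Rw\le rw$ gives the required bound on $|y^{\mathsf T}R^{\cP}y|$.
\end{proof}

\subsection{A polynomial bound}
\begin{proposition}\label{prop:poly}
Let $\mu$ be $(C,\eta)$-spectrally independent. For every $U\subseteq V$,
\[
T(U)\le K_0\,(1+\|R_{U,U}\|)^{6C},\qquad\text{where }K_0=\Big(\frac2{1-\eta}\Big)^{O((1+C)^2)}.
\]
\end{proposition}
\begin{proof}
If $\tau$ has free set $U$, the two-site correlation matrix of $\mu^\tau$ is entrywise at most $R_{U,U}$. By Fact~\ref{fact:basic}(b), we may therefore assume that $U=V$. Set
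\[
r=1+\|R\|,\quad m=3\lceil C\rceil+2,\quad t=\frac{2^m}{(1-\eta)^{\lceil C\rceil}},\quad M=4tr^2,\quad x=64mtM,\quad\theta=x^{-3}.
\]
Let $B$ be given by Lemma~\ref{lem:balance} with $\varepsilon=1/(4t)$, so that its row sums are at most $M$. Call a pair $\{u,v\}$ \emph{strong} if $B_{uv}>1/x$, and \emph{weak} otherwise. The graph of strong pairs has maximum degree at most $Mx$. We prune a $\theta$-random set $S$ by the following witnesses, listed in any order:
\begin{itemize}
\item all sets of $m+1$ sites that are connected in the graph of strong pairs;
\item for each $v\in V$, the sets given by Lemma~\ref{lem:witness} with $b_u=B_{vu}\mathbf 1[B_{vu}\le1/x]$, $\beta=\delta=1/x$, and $j=m$.
\end{itemize}

\emph{The load is small.} By Fact~\ref{fact:count}, the first kind contributes at most $2\theta(2e\theta Mx)^m\le2\theta x^{-m}$ at each site. At a site $u$, the second kind contributes at most $\sum_v4\theta x^{1-m}B_{vu}\le4M\theta x^{1-m}$. Since $48M\le x$ and $m-2\ge3C$, the total is at most
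\[
6M\theta x^{1-m}\le\tfrac18\theta x^{2-m}\le\tfrac18\theta^{1+C}=:\ell .
\]

\emph{The pruned set relaxes quickly.} Partition $S^\circ$ into the components of the graph of strong pairs induced on $S^\circ$. Each component has at most $m$ sites, so its constant $T$ is at most $t$ by Lemma~\ref{lem:ltg}(a). The set $\cP$ of pairs between different components consists of weak pairs. By Lemmas~\ref{lem:balance} and~\ref{lem:witness}(a),
\[
\|R^{\cP}\|\le\frac1{4t}+\frac{4eM}{x^2}+\frac{6m}x\le\frac1{4t}+\frac{7m}{x}\le\frac1{2t}.
\]
Since $T(S^\circ)<\infty$ by Lemma~\ref{lem:ltg}(a), Lemma~\ref{lem:blocks} gives $T(S^\circ)\le2t$ for every outcome of $S$. In particular, $\E[\Var_{S^\circ}(f)]\le2t\theta\,\cE(f)$.

\emph{The remainder can be absorbed.} Let $T^*=\max_{U\subseteq V}T(U)$, which is finite by Lemma~\ref{lem:ltg}(a). Apply Proposition~\ref{prop:step} with $S'=S$ and $t'=T^*$, noting that $\theta(2t)^2r^2\le1$. Together with Lemma~\ref{lem:ltg}(b), it yields
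\[
\theta^{1+C}\Var(f)\le\E[\Var_S(f)]\le(2t\theta+4\ell T^*)\,\cE(f).
\]
Thus $T(V)\le2t\theta^{-C}+T^*/2$. This argument used only $(C,\eta)$-spectral independence, the inequality $\|R\|<r$, and the bound $T^*$ for all subsets. It therefore applies to every $\mu^\tau$ with the same parameters. By Fact~\ref{fact:basic}(b), $T^*\le2t\theta^{-C}+T^*/2$, and so
\[
T(V)\le T^*\le4t\,x^{3C}=4t\,(256mt^2)^{3C}\,r^{6C}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $d=d(\mu)$ and $\theta=1/(2d)$. We first find a symmetric matrix $B\in[0,1]^{V\times V}$, with zero diagonal and row sums at most $d$, such that for every $U\subseteq V$,
\begin{equation}\label{eq:control}
\|R_{U,U}\|\le2(1+b(U)),\qquad\|R_{V,U}\|^2\le2d(1+b(U)).
\end{equation}
Here $b(U)=\max_{v\in U}\sum_{u\in U}B_{vu}$, and $b(\emptyset)=0$.
\begin{itemize}
\item If $d=1+\|R\|^2$, take $B$ from Lemma~\ref{lem:balance} with $r=\sqrt d$ and $\varepsilon=1$. Then $\|R_{U,U}\|\le1+b(U)$ and $\|R_{V,U}\|^2\le d$.
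\item If $d=1+\|R\|_\infty$, let $B$ be the off-diagonal part of $(R+R^2/d)/2$. The matrix $R^2$ has entries at most $d$ and row sums at most $d^2$, so $B$ has the required form. Bounding norms by row sums gives $\|R_{U,U}\|\le2b(U)$ and $\|R_{V,U}\|^2=\|(R^2)_{U,U}\|\le d+2d\,b(U)$.
\end{itemize}

For $v\in V$ and $j\ge1$, let $\cW_{v,j}$ be the list given by Lemma~\ref{lem:witness} with $b_u=B_{vu}$, $\beta=1$, $M=d$, and $\delta=1/2$. Its members do not contain $v$. Let $\cW_j$ list the sets $W\cup\{v\}$ with $v\in V$ and $W\in\cW_{v,j}$. If $U$ contains no member of $\cW_j$, then it contains no member of $\cW_{v,j}$ for any $v\in U$. Hence
\begin{equation}\label{eq:level}
b(U)\le4e+6j\le17j .
\end{equation}

We next bound the load of $\cW_j$ at a site $u$. By Lemma~\ref{lem:witness}(b), the sets $W\cup\{v\}$ with $u\in W$ contribute at most $2\theta\sum_v4\theta2^{-j}B_{vu}\le4\theta2^{-j}$. The sets with $v=u$ contribute at most $2\theta$ times the sum of the loads of $\cW_{u,j}$ over all sites, which is again at most $4\theta2^{-j}$. So the load of $\cW_j$ is at most $8\theta2^{-j}$.

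Let $S$ be $\theta$-random. Put $S_n=S$, and for $j=n-1,\dots,1$ let $S_j$ be the pruning of $S_{j+1}$ by $\cW_j$. Equivalently, $S_j$ is the pruning of $S$ by the concatenation of $\cW_{n-1},\dots,\cW_j$, whose load is at most $16\theta2^{-j}$. We have $b(S_j)\le17j$ for all $j$, by \eqref{eq:level} if $j<n$ and trivially if $j=n$. By \eqref{eq:control} and Proposition~\ref{prop:poly},
\[
T(S_j)\le t_j:=K_0(37j)^{6C},\qquad\theta\|R_{V,S_j}\|^2\le18j .
\]
Now apply Lemma~\ref{lem:ltg}(b), and then Proposition~\ref{prop:step} with $S^\circ=S_j$ and $S'=S_{j+1}$:
\begin{align*}
\theta^{1+C}\Var(f)&\le\E[\Var_{S_1}(f)]+\sum_{j=1}^{n-1}\E\big[\Var_{S_{j+1}}(f)-\Var_{S_j}(f)\big]\\
&\le\theta\Big(t_1+32\sum_{j\ge1}2^{-j}\,t_{j+1}\,(1+18j\,t_j^2)\Big)\cE(f).
\end{align*}
The expression in parentheses is at most $K_0^3(2+C)^{O(1+C)}$. Since $\theta^{-C}=2^Cd^C$, we conclude that $T(V)\le K(C,\eta)\,d^C$. \qed

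\subsection{Proof of Theorem~\ref{thm:degree}}
Let $S$ be $\theta$-random with $\theta=1/(4e\Delta)$. Given the spins outside $S$, the components of $G[S]$ are independent. By the Efron--Stein inequality, $\Var_S(f)\le\sum_U\Var_U(f)$, where $U$ ranges over these components. A given connected set of size $k$ is a component with probability at most $\theta^k$. By Lemma~\ref{lem:ltg} and Fact~\ref{fact:count},
\[
\theta^{1+C}\Var(f)\le\frac1{(1-\eta)^{\lceil C\rceil}}\sum_{v\in V}\Var_v(f)\sum_{k\ge1}(e\Delta)^{k-1}\theta^k2^{k-1}=\frac{2\theta}{(1-\eta)^{\lceil C\rceil}}\,\cE(f).
\]
Hence $T(V)\le2(4e\Delta)^C(1-\eta)^{-\lceil C\rceil}$. \qed

\section{Sharpness and applications}\label{sec:apps}
\subsection{Proof of Theorem~\ref{thm:lower}}
Let $G$ be the complete graph $K_{\Delta+1}$ together with $n-\Delta-1$ isolated vertices. The spins are $0$ and the pairs $(i,s)$, where $i\in[C+1]$ is a \emph{label} and $s\in\{\pm1\}$ is a \emph{sign}. With $z=p/(C(1-p))$, set
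\[
A(0,\cdot)=1,\qquad A((i,s),(i',s'))=\mathbf 1[i\ne i',\ s=s'],\qquad h(0)=1,\qquad h(i,s)=z .
\]
Thus the nonzero spins in the clique have distinct labels and a common sign. The isolated vertices contribute only zero rows and columns to $R$ and to the influence matrices, so we ignore them.

\emph{Spectral independence.} Consider a pinning with $k\ge2$ free vertices in the clique. Their spins are exchangeable. Let $\mathcal K$ be the reversible Markov kernel giving the law of one free spin conditioned on another. On tuples of mean-zero functions, $\Psi^\tau$ acts as $(\mathbf 1\mathbf 1^{\mathsf T}-I_k)\otimes\mathcal K$. Its nonzero eigenvalues therefore have the form $(k-1)\kappa$ or $-\kappa$, where $\kappa\in[-1,1]$ is an eigenvalue of $\mathcal K$ on mean-zero functions. Let $\eta=\max\{p,1/2\}$. Since $\min\{C,\eta(k-1)\}\ge1$ for $k\ge3$, it suffices to show that
\begin{equation}\label{eq:kappa}
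\kappa\le\bar p:=\min\Big\{p,\frac C{k-1}\Big\}\quad\text{for all }k,\qquad\text{and}\qquad|\kappa|\le\min\{\eta,3p\}\quad\text{for }k=2 .
\end{equation}
The second bound also gives $R_{uv}\le3p$, and hence $d(\mu)\le1+3p\Delta$.

Suppose that the sign has been fixed, at most $C$ labels are unused, and $k-1$ vertices are free. Then a given free vertex is nonzero with probability at most $\bar p$. Indeed, the bound $C/(k-1)$ follows from exchangeability, and the bound $Cz/(1+Cz)=p$ follows by conditioning on all other spins. Let $p_0$ and $p_1$ be the probabilities that $\mathcal K$ moves to a nonzero spin from $0$ and from a nonzero spin, respectively.

\emph{Case 1: some pinned spin is nonzero.} The sign is fixed, and $a\le C$ labels are unused. If $a=0$, all free spins are $0$ and there is nothing to prove. Otherwise $p_0,p_1\le\bar p$. On functions that depend only on whether the spin is zero, $\mathcal K$ has eigenvalues $1$ and $p_1-p_0$. If $a\ge2$, the functions that vanish at $0$ and sum to zero over the labels have eigenvalue $-p_1/(a-1)$. These spaces span all functions, so $|\kappa|\le\bar p$.

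\emph{Case 2: all pinned spins are $0$.} We still have $p_1\le\bar p$. The functions that depend only on whether the spin is zero again give $1$ and $p_1-p_0$. The sign, extended by $0$ at the spin $0$, has eigenvalue $p_1$. The functions that vanish at $0$ and sum to zero over the labels for each sign have eigenvalue $-p_1/C$. These spaces have dimensions $2$, $1$, and $2C$, so they span all functions, and $\kappa\le p_1\le\bar p$. If $k=2$, write $y=Cz$. Then $p_1=y/(1+y)=p$, and since $C\le2(C+1)\le4C$,
\[
0\le p_0-p_1=\frac1{1+y}-\frac1{1+2(C+1)z}\le\frac{3y}{(1+y)(1+4y)}\le\min\Big\{\frac13,\,3p\Big\}.
\]
This proves \eqref{eq:kappa}.

\emph{A slow function.} Let $N\le C+1$ be the number of nonzero spins in the clique. Let $f$ be their common sign, with $f=0$ if $N=0$. By symmetry, $\Var(f)=\PP[N\ge1]$. For $v$ in the clique, the function $f(\sigma^{v\to0})$ does not depend on $\sigma_v$, so
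\[
\Var_v(f)\le\E\big[(f(\sigma)-f(\sigma^{v\to0}))^2\big]=\PP[\sigma_v\ne0,\ N=1].
\]
Given a nonzero value of $\sigma_v$, the all-zero configuration on the other $\Delta$ vertices has weight $1$. The configurations using all $C$ remaining labels have total weight $C!\binom\Delta Cz^C\ge(\Delta z/e)^C$. Summing over $v$,
\[
\cE(f)\le\Big(\frac e{\Delta z}\Big)^C\,\E[N]\le(C+1)\Big(\frac{eC(1-p)}{p\Delta}\Big)^C\Var(f),
\]
which gives the stated bound on the spectral gap. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}
We first compare $R$ with $\Gamma$. Fix a pinning with free set $\{u,v\}$. The squared maximal correlation, if nonzero, is an eigenvalue of the map $g(\sigma_u)\mapsto\E[\E[g\mid\sigma_v]\mid\sigma_u]$ on mean-zero functions. The two conditional expectations multiply the oscillation $\max g-\min g$ by at most $\Gamma_{uv}$ and $\Gamma_{vu}$. Hence
\begin{equation}\label{eq:dob}
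R_{uv}\le\sqrt{\Gamma_{uv}\Gamma_{vu}} .
\end{equation}
If $r$ exceeds the spectral radius of $\Gamma$, then $w=\sum_{k\ge0}(\Gamma/r)^k\mathbf 1$ is positive and $\Gamma w\le rw$. By the AM--GM inequality,
\[
|y^{\mathsf T}Ry|\le\sum_{u,v}\Gamma_{uv}\frac{w_v}{w_u}\,y_u^2\le r\sum_uy_u^2 .
\]
So $\|R\|$ is at most the spectral radius of $\Gamma$.

The forward implication is now Theorem~\ref{thm:main} applied to each $\mu^\tau$, whose effective degree is at most $1+L^2$. The converse follows from the next lemma, with $C=t-1$ in part (b). The bound $t-1$ in part (a) is from \cite{AJKPV}.

\begin{lemma}\label{lem:converse}
\begin{enumerate}
\item[(a)] If $|U|=k\ge2$ and $T(U)\le t$, then $\lambda_{\max}(\Psi^\tau)\le\min\{t-1,\,k-1-1/t\}$ for every pinning $\tau$ with free set $U$.
\item[(b)] Suppose that $\lambda_{\max}(\Psi^\tau)\le C$ for all $\tau$, and that $T(U)\le t$ whenever $|U|\le2C+1$. Then $\mu$ is $(C,\eta)$-spectrally independent with $\eta=1-1/(2(C+1)t)$.
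\end{enumerate}
\end{lemma}
\begin{proof}
(a) Work under $\mu^\tau$. We may assume that $x=\lambda_{\max}(\Psi^\tau)>0$. Let $(g_v)$ be a corresponding eigenvector, and let $f=\sum_vg_v$. Each $g_v$ has mean zero, $\E[f\mid\sigma_v]=(1+x)g_v$, and $\Var(f)=(1+x)\sum_v\|g_v\|^2>0$. Since $\cE_U(f)\le\sum_v\|g_v\|^2$, we get $1+x\le t$. Next, let $v\mapsto v'$ be a cyclic permutation of $U$. Then
\[
(k-1-x)\Var(f)=\sum_{v\in U}\Var_{U\setminus\{v\}}(f)\ge\sum_{v\in U}\Var_{v'}(f)=\cE_U(f)\ge\frac{\Var(f)}t .
\]

(b) For $k\le2C+1$ free sites, part (a) gives $\lambda_{\max}(\Psi^\tau)\le k-1-1/t\le\eta(k-1)$. For larger $k$, we have $C\le(k-1)/2\le\eta(k-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:models}}
In each case we bound $d(\mu)$, find a suitable $\eta$, and apply Theorem~\ref{thm:main}.

(i) Changing $\sigma_v$ changes each conditional probability at $u$ by a factor of at most $e^{J_{uv}}$. So $\Gamma_{uv}\le1-e^{-J_{uv}}\le J_{uv}$, and \eqref{eq:dob} gives $d(\mu)\le1+L^2$. Now fix a pinning with free set $U$, and a reference configuration $o$ extending it. Changing the spins of $U$ one at a time shows that, for every $\sigma$ extending the pinning,
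\[
\Big|F(\sigma)-F(o)-\sum_{v\in U}\big(F(o^{v\to\sigma_v})-F(o)\big)\Big|\le\sum_{\{u,v\}\subseteq U}J_{uv}\le\frac{L|U|}2 .
\]
Thus $\mu^\tau$ has a density $\varphi$ with respect to a product measure, with $\max\varphi/\min\varphi\le e^{L|U|}$. Both $\Var(f)$ and $\Var_v(f)$ are squared $L^2$ distances from $f$ to fixed subspaces, so the change of measure multiplies each by a factor in $[\min\varphi,\max\varphi]$. The Efron--Stein inequality for the product measure then gives $T(U)\le e^{L|U|}$. By Lemma~\ref{lem:converse}(b), we may take $\eta$ to depend only on $C$ and $L$.

(ii) If $u$ and $v$ are adjacent, at least $q-\Delta+1$ colors are unused by the neighbors of $u$ other than $v$, and $v$ blocks at most one of them. So $\Gamma_{uv}\le1/(q-\Delta)$, and \eqref{eq:dob} gives $d(\mu)\le q/(q-\Delta)$. Since $q\ge\Delta+2$, the dynamics is irreducible under every pinning, so every $T(U)$ is finite. If $|U|\le2C+1$, then $\|R_{U,U}\|\le2C/(q-\Delta)\le1/2$, and Lemma~\ref{lem:blocks} with singleton parts gives $T(U)\le2$. By Lemma~\ref{lem:converse}(b), we may take $\eta=1-1/(4(C+1))$.

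(iii) Under any pinning, a free vertex is occupied with probability at most $\lambda/(1+\lambda)\le1/2$. By the oscillation argument used for \eqref{eq:dob}, any two free spins under any pinning have maximal correlation at most $\lambda/(1+\lambda)$. Hence $d(\mu)\le1+\lambda\Delta$, and by \eqref{eq:si} we may take $\eta=1/2$. \qed

\begin{remark}
Consider a totally connected pairwise system in which, under all pinnings, the positive marginals are at least $b$ and $\lambda_{\max}(\Psi^\tau)\le C$. Guo and Pan \cite[Proposition~3.4]{GP} show that there is a subgraph of degree $O_{b,C}(1)$ outside which the edge weights can be normalized to lie in $[1,e^{M_{uv}}]$, with $\sum_uM_{uv}=O_{b,C}(1)$ for each $v$. For those edges, \eqref{eq:dob} gives $R_{uv}\le2M_{uv}$, so $d(\mu)=O_{b,C}(1)$. Connectivity and the marginal bound also give $T(U)=O_{b,C}(1)$ for $|U|\le2C+1$. Hence Lemma~\ref{lem:converse}(b) and Theorem~\ref{thm:main} yield a gap of $\Omega_{b,C}(1/n)$ for these systems.
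\end{remark}

\appendix
\section{Proofs of Lemmas~\ref{lem:ltg} and~\ref{lem:angle}}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:ltg}]
Let $|U|=k\ge2$ and $x=\min\{C,\eta(k-1)\}$. Under a pinning with free set $U$, let $g_v=\E_{\mu^\tau}[f\mid\sigma_v]$. By the Cauchy--Schwarz inequality and \eqref{eq:si},
\[
\sum_v\Var_{\mu^\tau}(g_v)=\Cov_{\mu^\tau}\Big(f,\sum_vg_v\Big)\le\Big((1+x)\Var_{\mu^\tau}(f)\sum_v\Var_{\mu^\tau}(g_v)\Big)^{1/2}.
\]
So $\sum_v\Var_{\mu^\tau}(g_v)\le(1+x)\Var_{\mu^\tau}(f)$. Averaging over $\tau$ and using the law of total variance,
\begin{equation}\label{eq:loss}
\sum_{v\in U}\big(\Var_U(f)-\Var_{U\setminus\{v\}}(f)\big)\le(1+x)\Var_U(f).
\end{equation}
For $k\le1$, this holds trivially with $x=0$.

(a) Let $T_k=\max_{|U|=k}T(U)$, so that $T_1=1$. For $k\ge2$, \eqref{eq:loss} gives
\[
(k-1-x)\Var_U(f)\le\sum_{v\in U}\Var_{U\setminus\{v\}}(f)\le(k-1)\,T_{k-1}\,\cE_U(f).
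\]
Hence $T_k\le\prod_{j=1}^{k-1}(1-\min\{\eta,C/j\})^{-1}$. Let $a=\lceil C\rceil$. The factors with $j\le a$ contribute at most $(1-\eta)^{-a}$. The remaining factors, if there are any, contribute at most $\prod_{j=a+1}^{k-1}\frac j{j-a}=\binom{k-1}a\le2^{k-1}$.

(b) We differentiate in $\theta$, as is done for entropy in \cite[Lemma~2.2]{GP}; see also \cite{CE}. Let $\phi(\theta)=\E[\Var_S(f)]$. By \eqref{eq:loss},
\[
\theta\phi'(\theta)=\E\sum_{v\in S}\big(\Var_S(f)-\Var_{S\setminus\{v\}}(f)\big)\le(1+C)\phi(\theta).
\]
So $\phi(\theta)/\theta^{1+C}$ is nonincreasing on $(0,1]$, and $\phi(1)=\Var(f)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Let $\rho=R_{uv}$, and consider the orthogonal projections $\Pi=P_u-P_{\{u,v\}}$ and $\Pi'=P_v-P_{\{u,v\}}$. Under each pinning with free set $\{u,v\}$, a function in the range of $\Pi$ is a mean-zero function of $\sigma_v$, and a function in the range of $\Pi'$ is a mean-zero function of $\sigma_u$. Conditioning and the Cauchy--Schwarz inequality therefore give $\|\Pi\Pi'\|\le\rho$.

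Write $Q_{\{u,v\}}f=f_0+g+g'$, where $g\in\operatorname{ran}\Pi$, $g'\in\operatorname{ran}\Pi'$, and $f_0$ is orthogonal to both ranges. Applying $I-\Pi$ and $I-\Pi'$ gives the orthogonal decompositions
\[
Q_uf=f_0+(I-\Pi)g',\qquad Q_vf=f_0+(I-\Pi')g .
\]
Since $(I-\Pi')g'=0$,
\[
\langle Q_uf,Q_vf\rangle=\|f_0\|^2-\big\langle(I-\Pi')\Pi g',\,(I-\Pi')g\big\rangle\ge-\|(I-\Pi')\Pi g'\|\,\|Q_vf\| .
\]
The operator $N=\Pi'\Pi\Pi'$ has spectrum in $[0,\rho^2]$. Therefore
\[
\|(I-\Pi')\Pi g'\|^2=\langle g',(N-N^2)g'\rangle\le\rho^2\langle g',(I-N)g'\rangle=\rho^2\|(I-\Pi)g'\|^2\le\rho^2\|Q_uf\|^2 .\qedhere
\]
\end{proof}

\end{document}
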